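Claude

*Autonomous unpublished manuscript*

Letter

# A Short Convergence Proof for Quantized Event-Triggered Optimization Over Balanced Directed Networks

Dear Editor,

This letter gives a simpler proof of the two convergence theorems of Yuan, Shi, and He [1] for the quantized discrete-time event-triggered zero-gradient-sum algorithm (QDE-ZGS). The assumptions are theirs: twice continuously differentiable strongly convex costs, a strongly connected weight-balanced network, bounded triggering thresholds, and a square-summable scaling sequence. The idea is to measure the decrease of the Lyapunov function by the disagreement of the *new* iterate instead of the old one. One scalar recursion then gives exact convergence and, if the scaling sequence decays geometrically, linear convergence. The admissible interval of gains is at least six times as long as in [1]. The explicit error bound of [1] is recovered once two misprints in it are corrected.

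Zero-gradient-sum methods keep the sum of the local gradients at zero, so that agreement among the agents implies optimality. This invariant and the Lyapunov function used below are due to Lu, Tang, Regier, and Bow [2]. Lu and Tang [3] obtained an exponential rate in continuous time by bounding that function by the disagreement, and their argument is reproduced in (11). Chen and Ren [4] treated event-triggered communication over directed networks. QDE-ZGS combines their setting with the zooming-in encoder of [5]. Related results for other algorithms include quantized gradient tracking [6] and passivity-based event-triggered schemes [7]. To my knowledge, the only earlier proof for QDE-ZGS is the one in [1].

The one-step change of the Lyapunov function naturally involves the new iterate, together with a negative square supplied by strong convexity. The proof in [1] drops the square and converts the new iterate back to the old one through a matrix of secant slopes. It must then estimate a quadratic form in the state and both communication errors. Here the square is kept and no conversion is made. Using such a square to absorb the lag of an explicit step is a classical device for cocoercive operators [8], [9], and the starting identity is the three-point identity of [10]. The contribution is their application to QDE-ZGS, which has three consequences under the assumptions above:

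1) Both theorems follow from one recursion, whose main estimate (10) consists of completing two squares. No lemma of [1] or [4] is used.

2) Convergence holds for $0<c<\varepsilon\underline\theta$, where $c$ is the gain, $\varepsilon$ is the network constant in (3), and $\underline\theta$ is the smallest convexity parameter. The condition in [1] amounts to $0<c<\varepsilon\underline\theta/6$. Convergence can fail at $c=\varepsilon\underline\theta$.

3) For a geometrically decaying scaling sequence, the error bound is at least as good as the corrected bound of [1], and the second gain restriction imposed there is not needed.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1_n$ is the all-ones column vector, and $\otimes$ is the Kronecker product. Symmetric matrices are compared in the semidefinite order. Omitting the agent index means stacking, as in $x(k)=[x_1(k)^T,\dots,x_n(k)^T]^T$.

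**Preliminaries and algorithm description:** A network of $n\ge2$ agents is to solve

$$\min_{p\in\mathbb R^m}\ F(p)=\sum_{i=1}^n f_i(p).\tag{1}$$

*Assumption 1:* Each $f_i$ is twice continuously differentiable and $\theta_i$-strongly convex, with $\underline\theta=\min_i\theta_i>0$.

Hence $F$ and $f_i$ have unique minimizers $x^*$ and $x_i^*$, and each $\nabla f_i$ is a bijection of $\mathbb R^m$.

Let $a_{ij}>0$ if agent $i$ receives from agent $j\neq i$, and $a_{ij}=0$ otherwise. The Laplacian is given by $(Lu)_i=\sum_j a_{ij}(u_i-u_j)$, and $\mathcal L=L\otimes I_m$.

*Assumption 2:* The network is strongly connected, and $\sum_j a_{ij}=\sum_j a_{ji}$ for every $i$.

Thus $L\mathbf 1_n=L^T\mathbf 1_n=0$, and $u^T(L+L^T)u=\sum_{i,j}a_{ij}(u_i-u_j)^2$ is positive definite on $\mathbf 1_n^\perp$. Given positive numbers $\Theta_i$, to be chosen later as Hessian bounds, define the symmetric matrix $P$ by

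$$u^TPu=\sum_{i=1}^n\frac{\Theta_i}{2}(u_i-\bar u)^2,\qquad \bar u=\frac1n\sum_{i=1}^nu_i.\tag{2}$$

This is the matrix written out entrywise in [1] and [3]. Both $LL^T$ and $P$ are nonzero, positive semidefinite, and annihilate $\mathbf 1_n$. So there are largest constants $\varepsilon>0$ and $\rho>0$ with

$$\varepsilon LL^T\le L+L^T,\qquad \rho P\le L+L^T.\tag{3}$$

Agent $i$ holds a state $x_i(k)$ and an encoded copy $\xi_i(k)$, with $\xi_i(0)=0$. Let $Q$ round each coordinate to a nearest integer, and let $s(k)>0$ be the scaling sequence. For $k\ge1$,

$$z_i(k)=Q\!\left(\frac{x_i(k)-\xi_i(k-1)}{s(k-1)}\right),\qquad \xi_i(k)=\xi_i(k-1)+s(k-1)\tilde z_i(k).\tag{4}$$

Here $\tilde z_i(k)$ is the agent's most recent message, and the message at time $0$ may be arbitrary. If $\|z_i(k)-\tilde z_i(k-1)\|^2\ge E_i(k)$, the agent transmits $\tilde z_i(k)=z_i(k)$. Otherwise $\tilde z_i(k)=\tilde z_i(k-1)$. Its out-neighbors recover $\xi_i(k)$ from the second formula in (4).

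*Assumption 3:* $\sum_{k\ge0}s^2(k)<\infty$, and $0\le E_i(k)\le E_m<\infty$ for all $i$ and $k$.

Put $w(k)=\xi(k)-x(k)$. By (4), $w_i(k)/s(k-1)$ is the sum of a rounding error, of squared norm at most $m/4$, and $\tilde z_i(k)-z_i(k)$, of squared norm at most $E_m$. Therefore

$$\|w(k)\|^2\le\frac n2(4E_m+m)\,s^2(k-1),\qquad k\ge1.\tag{5}$$

With $g_i(k)=\nabla f_i(x_i(k))$, QDE-ZGS is the iteration

$$g(k+1)=g(k)-c\,\mathcal L\xi(k),\qquad x_i(0)=x_i^*.\tag{6}$$

*Remark 1:* Since $g(0)=0$ and $L^T\mathbf 1_n=0$, we have $\sum_i g_i(k)=0$ for all $k$.

**Main results:** We first derive the recursion and deduce exact convergence.

*Theorem 1:* Let Assumptions 1–3 hold and $0<c<\varepsilon\underline\theta$. Then the iterates of (4) and (6) satisfy $x_i(k)\to x^*$ for every $i$.

*Proof:* Fix any $a>2$ with $c<(a-2)\varepsilon\underline\theta/a$, and set

$$\alpha=\frac c2\left(1-\frac2a-\frac{c}{\varepsilon\underline\theta}\right)>0,\qquad \gamma=\frac{anc(4E_m+m)}{8\varepsilon}.\tag{7}$$

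For $u,u'\in\mathbb R^{nm}$, strong convexity gives

$$B(u,u'):=\sum_{i=1}^n\Big(f_i(u_i)-f_i(u_i')-\nabla f_i(u_i')^T(u_i-u_i')\Big)\ge\frac{\underline\theta}{2}\|u-u'\|^2.\tag{8}$$

The Lyapunov function and the disagreement are

$$V(k)=B(\mathbf 1_n\otimes x^*,x(k)),\qquad y(k)=x(k)^T(\mathcal L+\mathcal L^T)x(k)\ge0.$$

Expanding the definition of $B$ shows that

$$V(k+1)-V(k)=\big(x(k+1)-\mathbf 1_n\otimes x^*\big)^T\big(g(k+1)-g(k)\big)-B\big(x(k+1),x(k)\big).\tag{9}$$

Let $k\ge1$, $v=\mathcal L^Tx(k+1)$, and $d=x(k+1)-x(k)$. By (6) and $L^T\mathbf 1_n=0$, the inner product in (9) equals $-c\,v^T\xi(k)$. Now regard $\xi(k)$ as a perturbation of the new iterate:

$$\xi(k)=x(k+1)-d+w(k).$$

We have $v^Tx(k+1)=y(k+1)/2$, and $\varepsilon\|v\|^2\le y(k+1)$ by (3). Applying (8), completing two squares, and using (5), we obtain

$$\begin{aligned}
V(k+1)-V(k)&\le-\frac c2\,y(k+1)+\Big(c\,v^Td-\frac{\underline\theta}{2}\|d\|^2\Big)-c\,v^Tw(k)\\
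&\le-\frac c2\,y(k+1)+\frac{c^2}{2\underline\theta}\|v\|^2+\Big(\frac{c\varepsilon}{a}\|v\|^2+\frac{ac}{4\varepsilon}\|w(k)\|^2\Big)\\
&\le-\alpha\,y(k+1)+\gamma s^2(k-1).
\end{aligned}\tag{10}$$

In particular, $V(k)\le V(1)+\gamma\sum_{r\ge0}s^2(r)<\infty$ for all $k\ge1$. By (8), the points $x_j(k)$ with $1\le j\le n$ and $k\ge1$ have a bounded convex hull $\mathcal C$. Choose any $\Theta_i$ with $\nabla^2f_i\le\Theta_iI_m$ on $\mathcal C$.

By Remark 1, the function $p\mapsto B(\mathbf 1_n\otimes p,x(k))$ differs from $F$ by a constant, so it is smallest at $x^*$. Compare $x^*$ with the mean $\bar x(k)=\frac1n\sum_jx_j(k)\in\mathcal C$. Taylor's theorem, (2), and (3) give

$$V(k)\le B(\mathbf 1_n\otimes\bar x(k),x(k))\le\sum_{i=1}^n\frac{\Theta_i}{2}\|x_i(k)-\bar x(k)\|^2\le\frac{y(k)}{\rho}.\tag{11}$$

Using (11) at time $k+1$ in (10) yields

$$V(k+1)\le\mu\big(V(k)+\gamma s^2(k-1)\big),\qquad \mu=\frac1{1+\alpha\rho}\in(0,1).\tag{12}$$

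Since $V$ is bounded and $s(k)\to0$, we get $\limsup V(k)\le\mu\limsup V(k)<\infty$. Hence $V(k)\to0$, and (8) gives $x_i(k)\to x^*$. ■

The same recursion gives the rate. From now on, $\rho$ is defined by (3) from any Hessian bounds $\Theta_i$ valid on $\mathcal C$. The $\Theta_i$ are not defined in [1], and reading them as Hessian bounds follows [3].

*Theorem 2:* Let Assumptions 1–3 hold, $a>2$, and $0<c<(a-2)\varepsilon\underline\theta/a$. Suppose that $s(k)\le C_s\beta^{k/2}$ with $C_s>0$ and $0<\beta<1$. Then, with $\gamma$ and $\mu$ as in (7) and (12), for all $k\ge0$,

$$\sum_{i=1}^n\|x_i(k+1)-x^*\|^2\le\frac2{\underline\theta}\left(\mu^kV(1)+\mu\gamma C_s^2\sum_{r=0}^{k-1}\mu^r\beta^{k-1-r}\right).\tag{13}$$

In particular, the convergence is linear. Suppose further that $c<(a-2)\varepsilon\underline\theta/(6a)$, and put

$$\zeta=-\frac{\rho c}{2}\left(1-\frac2a-\frac{6c}{\varepsilon\underline\theta}\right),\qquad \Xi=\frac{C_s^2\,nc\,(a\underline\theta+6c\varepsilon\|L\|^2)(4E_m+m)}{8\varepsilon\underline\theta}.$$

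Then $\mu\le1+\zeta<1$ and, if $\beta\ne1+\zeta$,

$$\sum_{i=1}^n\|x_i(k+1)-x^*\|^2\le\frac2{\underline\theta}\left(\Big(V(1)-\frac{\Xi}{\beta-\zeta-1}\Big)(1+\zeta)^k+\frac{\Xi}{\beta-\zeta-1}\beta^k\right).\tag{14}$$

*Proof:* Iterating (12) and applying (8) gives (13). The sum over $r$ is at most $k\max\{\mu,\beta\}^{k-1}$, so the convergence is linear.

It remains to compare constants. Take a unit vector $u\perp\mathbf 1_n$ and let $\lambda=u^T(L+L^T)u>0$. By the Cauchy–Schwarz inequality and (3), $\lambda^2\le4\|L^Tu\|^2\le4\lambda/\varepsilon$. Since $\Theta_i\ge\underline\theta$, it follows that $\rho\underline\theta/2\le\rho\,u^TPu\le\lambda\le4/\varepsilon$. Together with $0<\alpha<c/2$, this gives

$$\mu\le1-\alpha\rho+(\alpha\rho)^2\le1-\alpha\rho+\frac{2\rho c^2}{\varepsilon\underline\theta}\le1-\alpha\rho+\frac{5\rho c^2}{2\varepsilon\underline\theta}=1+\zeta.$$

The further condition on $c$ says that $\zeta<0$, and clearly $\mu\gamma C_s^2\le\Xi$. In (13), replace the coefficient $\mu\gamma C_s^2$ by $\Xi$ and every other $\mu$ by $1+\zeta$. Summing the geometric series gives (14). ■

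*Remark 2:* Inequality (14) is the bound [1, (18)] with two corrections. The left side has $x_i(k+1)$ in place of $x_i(k)$, and $\Xi$ has $C_s^2$ in place of $C_s$. This is also what the calculation leading to [1, (19)] produces. The example below shows that the bound is false if either correction is omitted. The restriction $c<2a/(\rho(a-2))$ in [1, (17)] was not used.

*Remark 3:* The two proofs share their starting point, since (8) and (9) give [1, (12)]. Three later steps of [1] disappear:

- The secant representation [1, (9), (10)] is not needed. As an identity, it requires each agent's state and gradient increments to be parallel, so it would need repair for $m\ge2$.
- The quadratic estimate [1, (14)] is not needed, because the inner product in (9) is linear in $\xi(k)$. That estimate is where the $\|L\|^2$ term of $\Xi$ arises.
- Exact convergence needs no separate passage from summable disagreement to consensus and then to optimality.

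**Example:** The following instance can be checked by hand. Let $n=2$, $m=1$, $a_{12}=a_{21}=1$, $f_1(p)=(p-1)^2/2$, $f_2(p)=(p+1)^2/2$, and $E_i(k)=0$. Then $x^*=0$, $\varepsilon=\underline\theta=1$, and $\Theta_i=1$ gives $\rho=8$. Also $x(1)=x(0)=[1,-1]^T$ and $V(1)=1$.

First take $c=\varepsilon\underline\theta=1$ and $s(k)=2^{-k}$. By induction, every input to the quantizer is an integer and $\xi(k)=x(k)=(-1)^{k-1}x(1)$ for $k\ge1$. Thus Theorem 1 fails at the endpoint of its gain interval.

Next take $a=4$, $c=1/24$, and $s(k)=C_s\beta^{k/2}$ with $\beta\in(23/24,1)$ fixed. Then $\zeta=-1/24$, and all hypotheses of [1, Theorem 2] hold.

- With $x_i(k)$ on its left side, (14) at $k=1$ would read $2\le2(23/24+\Xi)$. This is false for small $C_s$.
- Let $C_s=3\beta^{-K/2}$ for an integer $K\ge1$. The quantizer outputs zero at times $1,\dots,K$, so $x(K+1)=x(K)=x(0)$, and the left side of (14) at $k=K$ equals $2$. With $C_s$ in place of $C_s^2$ in $\Xi$, the right side would be $O(\beta^{K/2})$, and the bound would fail for large $K$.

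**Conclusions:** Under the assumptions of [1], measuring disagreement at the new iterate reduces the analysis of QDE-ZGS to the recursion (12). It gives exact convergence for $0<c<\varepsilon\underline\theta$, and linear convergence when the scaling sequence also decays geometrically. The encoder enters only through (5), so the proof applies to any scheme that gives an agent and its out-neighbors a common estimate satisfying that bound. As in [1], unbalanced networks and quantizers with finitely many levels are not covered.

**References**

[1] Y. Yuan, L. Shi, and W. He, "A linear algorithm for quantized event-triggered optimization over directed networks," *IEEE/CAA J. Autom. Sinica*, vol. 9, no. 6, pp. 1095–1098, 2022.

[2] J. Lu, C. Y. Tang, P. R. Regier, and T. D. Bow, "Gossip algorithms for convex consensus optimization over networks," *IEEE Trans. Autom. Contr.*, vol. 56, no. 12, pp. 2917–2923, 2011.

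[3] J. Lu and C. Y. Tang, "Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case," *IEEE Trans. Autom. Contr.*, vol. 57, no. 9, pp. 2348–2354, 2012.

[4] W. Chen and W. Ren, "Event-triggered zero-gradient-sum distributed consensus optimization over directed networks," *Automatica*, vol. 65, pp. 90–97, 2016.

[5] T. Li, M. Fu, L. Xie, and J.-F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Trans. Autom. Contr.*, vol. 56, no. 2, pp. 279–292, 2011.

[6] Y. Xiong, L. Wu, K. You, and L. Xie, "Quantized distributed gradient tracking algorithm with linear convergence in directed networks," arXiv:2104.03649, 2021.

[7] L. Su, M. Li, V. Gupta, and G. Chesi, "Distributed resource allocation over time-varying balanced digraphs with discrete-time communication," arXiv:1907.13003, 2019.

[8] D. L. Zhu and P. Marcotte, "Co-coercivity and its role in the convergence of iterative schemes for solving variational inequalities," *SIAM J. Optim.*, vol. 6, no. 3, pp. 714–726, 1996.

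[9] M. N. Bùi and P. L. Combettes, "Bregman forward-backward operator splitting," arXiv:1908.03878, 2019.

[10] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.*, vol. 3, no. 3, pp. 538–543, 1993.
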